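# An Elementary Proof of the Quotient Structure of Bounded-Rank Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Chen's structure theorem for $m\times m$ correlation matrices of rank at most $k$, where $2\le k\le m$. The theorem identifies these matrices with an orbit space of a product of spheres. The strata are the fixed-rank manifolds, minimizing geodesics have constant rank away from their endpoints, and the Riemannian distance of the principal stratum is the orbit distance. We derive these statements from one matrix factorization and one identity for midpoints. The proof needs no slice theorem, quotient manifold theorem, lifting of geodesics, or Bures–Wasserstein geometry. We also shorten the proof that the orbit distance depends on $k$.

## 1. Introduction

A correlation matrix is the Gram matrix of a family of unit vectors. Its rank is at most $k$ exactly when the vectors can be placed in $\mathbb R^k$, and it determines them up to a common orthogonal transformation. Two such matrices can therefore be compared by aligning their vectors as well as possible and measuring the remaining angles. The representation is used in finance [8, 5], and the resulting distance in brain connectivity studies [4].

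One strand of earlier work treats this representation in coordinates. Rebonato and Jäckel [8] used it as a parametrization. Grubišić and Pietersz [5] proved that it identifies the bounded-rank matrices homeomorphically with a quotient of a product of spheres. They also gave Cholesky charts for the part of maximal rank.

A second strand applies the general theory of isometric actions, as presented by Alekseevsky, Kriegl, Losik, and Michor [1]. Thanwerdas and Pennec [9] took this route for covariance matrices. Chen [4] took it for correlation matrices and obtained the theorem considered here. That proof imports the orbit-type stratification, the principal orbit theorem, and the convexity theorem from [1]. It also uses the Bures–Wasserstein topology and the tangent spaces of the manifold of fixed-rank covariance matrices. Recently, Bisson, Loiseaux, and Pennec [3] developed the geometry much further, including explicit local product descriptions. They too take the orbit-type stratification from the slice theorem, and the behavior of rank along geodesics from [1].

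In this paper, we prove Chen's theorem for all $2\le k\le m$ without that theory. The statement is spread over Propositions 3.1–3.6, Section 3.2, and Proposition 4.2 of [4], and we collect it as Theorem 3.1. Our contribution is the proof.

Our first simplification concerns the strata. After renumbering the rows, every rank-$\ell$ matrix with unit rows can be written uniquely as
$$
X=\begin{pmatrix}A^{1/2}\\ B\end{pmatrix}U^\top ,
$$
where $A$ is an invertible $\ell\times\ell$ correlation matrix, $B$ has unit rows, and $U$ has orthonormal columns. In these coordinates the map $X\mapsto XX^\top$ just forgets $U$. This gives the bijection, the smooth structures, and the fiber bundles together, with no computation of tangent spaces. The coordinates are a square-root version of the Cholesky sections in [5, Section 3.3] (compare also [3, Section 4]), and we do not claim them as new. Used at every rank, they make the general stratification theory unnecessary.

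Our second simplification concerns geodesics. The argument in [1, Proposition 3.1 and Lemma 3.5], also known as Kleiner's lemma [2, Chapter 3], lifts a minimizing geodesic, moves one part of it by a stabilizer element, and uses the fact that shortest curves have no corners. We keep the idea of applying a stabilizer element, but work with only three points. Equality in the triangle inequality gives a formula for one aligned endpoint in terms of the midpoint and the other endpoint. A single reflection then compares the ranks.

The compatibility of the two distances on the principal stratum follows by a standard argument. This argument includes the case $k=m$, where a step in [4] needs repair (Remark 5.3).

Section 1.1 fixes notation and Section 2 lists the background we use. Section 3 states the theorem and treats the quotient and its strata. Section 4 treats geodesics, Section 5 treats the Riemannian structure, and Section 6 concludes. Two facts from calculus and the proof of the dependence on $k$ are in the Appendix.

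### 1.1. Notation

Throughout, $2\le k\le m$ and $1\le\ell\le k$. The rows of $X,Y$ are written $x_i,y_i$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We use the following spaces:

- $M=\Pi^m\mathbb S^{k-1}$, the $m\times k$ matrices with unit rows, and $M_\ell$, those of rank $\ell$;
- $\operatorname{Corr}(m,[k])$ and $\operatorname{Corr}(m,\ell)$, the positive semi-definite $m\times m$ matrices with unit diagonal, of rank at most $k$ and of rank $\ell$ respectively;
- $\mathcal O(k)$, the orthogonal group, which acts on $M$ by $X\mapsto XO$ with orbits $[X]$;
- $\operatorname{St}(k,\ell)=\{U\in\mathbb R^{k\times\ell}\mid U^\top U=I_\ell\}$, the Stiefel manifold.

We put $\phi(X)=XX^\top$ and call $X\in M$ a *factor* of $\phi(X)$. The two matrices have the same rank.

## 2. Preliminary

This section records the definitions and elementary facts we need. Basic notions of smooth manifolds are as in [6].

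### 2.1. Metric spaces

A curve $\gamma$ on $[0,1]$ in a space with distance $\rho$ is a *minimizing geodesic* if
$$
\rho(\gamma(s),\gamma(t))=|s-t|\,\rho(\gamma(0),\gamma(1))\qquad\text{for all }s,t.
$$
Equivalently, $\gamma$ is a length-minimizing curve of constant speed. The space is *geodesic* if such a curve joins any two points.

### 2.2. Riemannian manifolds

The angle $\angle(x,y)=\arccos\langle x,y\rangle$ is the geodesic distance on the unit sphere, and $\|x-y\|\le\angle(x,y)$. The Frobenius inner product gives $M$ the product of the round metrics, with distance
$$
d(X,Y)=\Big(\sum_{i=1}^m\angle(x_i,y_i)^2\Big)^{1/2}.
$$
Since $k\ge2$, we can move each $x_i$ to $y_i$ at constant speed along a shortest great-circle arc. This gives a smooth curve $c:[0,1]\to M$ of speed $d(X,Y)$, which we call an *arc* from $X$ to $Y$.

A submersion is *Riemannian* if its differential is an isometry on the orthogonal complement of its kernel [7].

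### 2.3. Quotient spaces

The action of $\mathcal O(k)$ on the compact connected manifold $M$ is smooth and isometric. It is proper because the group is compact. Thus $M/\mathcal O(k)$ is, by definition, a Riemannian *orbit space*. The distance between two orbits is the least distance between their points. Two orbits belong to the same *stratum* if their stabilizers are conjugate. We use no theorem about orbit spaces.

## 3. Quotient geometry of correlation matrices

This section states the theorem and proves its topological and smooth parts. By the spectral theorem, every $Z\in\operatorname{Corr}(m,[k])$ equals $XX^\top$ for some $m\times k$ matrix $X$, and $Z_{ii}=1$ forces $X\in M$. Hence $\phi$ maps $M$ onto $\operatorname{Corr}(m,[k])$. Its fibers are compact, so we may define
$$
d_k(Z,W)=\min\{d(X,Y)\mid \phi(X)=Z,\ \phi(Y)=W\}.
$$
Factors attaining this minimum are called *registered*. The fibers will turn out to be the orbits, so $d_k$ is the orbit distance, written $d^{\mathrm{orb},k}$ in [4].

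**Theorem 3.1** (Chen [4]). *Let $2\le k\le m$.*

1. *The map $\Phi_k:M/\mathcal O(k)\to\operatorname{Corr}(m,[k])$, $[X]\mapsto XX^\top$, is a homeomorphism. The function $d_k$ is a distance that induces the Euclidean topology, and the resulting metric space is compact and geodesic.*
2. *The strata are the sets $M_\ell/\mathcal O(k)$, $1\le\ell\le k$. Both $M_\ell\subseteq M$ and $\operatorname{Corr}(m,\ell)\subseteq\mathbb R^{m\times m}$ are smooth embedded submanifolds. Each stratum has a unique smooth structure for which the projection from $M_\ell$ is a submersion. This projection is a fiber bundle with fiber $\operatorname{St}(k,\ell)$, and $\Phi_k$ maps the stratum diffeomorphically onto $\operatorname{Corr}(m,\ell)$.*
3. *Every minimizing geodesic $\gamma$ of $d_k$ has constant rank on $(0,1)$. This rank is at least the ranks of $\gamma(0)$ and $\gamma(1)$.*
4. *The action on $M_k$ is free, and the principal stratum $\operatorname{Corr}(m,k)$ is open, dense, and connected. It has a unique Riemannian metric for which $\phi:M_k\to\operatorname{Corr}(m,k)$ is a Riemannian submersion. The distance of this metric is the restriction of $d_k$.*
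5. *If $k<k'\le m$, then $d_{k'}\le d_k$ on $\operatorname{Corr}(m,[k])$, with strict inequality for some pair.*

Parts 1, 2, and 5 are treated in Sections 3.1, 3.2, and 3.3. Parts 3 and 4 are treated in Sections 4 and 5.

### 3.1. The orbit space structure of $\operatorname{Corr}(m,[k])$

We begin with the factorization. Fix $\ell$ and split matrices into blocks after the index $\ell$. Thus $X_1$ consists of the first $\ell$ rows of $X$, and $Z=XX^\top$ has leading block $Z_{11}=X_1X_1^\top$. Set
$$
C_\ell^\circ=\{Z\in\operatorname{Corr}(m,\ell)\mid\det Z_{11}\ne0\},\qquad M_\ell^\circ=\phi^{-1}(C_\ell^\circ).
$$
These sets are relatively open in $\operatorname{Corr}(m,\ell)$ and $M_\ell$. A matrix of rank $\ell$ has $\ell$ independent rows, so their copies under permutations of $\{1,\dots,m\}$ cover $\operatorname{Corr}(m,\ell)$ and $M_\ell$. Our parameter space is
$$
P_\ell=\operatorname{Corr}(\ell,\ell)\times\Pi^{m-\ell}\mathbb S^{\ell-1}.
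$$
It is a manifold, being the product of an open subset of an affine space and $m-\ell$ spheres.

**Proposition 3.2.** *The map*
$$
F(A,B,U)=L(A,B)\,U^\top,\qquad L(A,B)=\begin{pmatrix}A^{1/2}\\ B\end{pmatrix},
$$
*is a bijection from $P_\ell\times\operatorname{St}(k,\ell)$ onto $M_\ell^\circ$. With $Z=XX^\top$, its inverse is*
$$
A=Z_{11},\qquad B=Z_{21}Z_{11}^{-1/2},\qquad U=X_1^\top Z_{11}^{-1/2}. \tag{3.1}
$$

*Proof.* The matrix $L=L(A,B)$ has rank $\ell$, and its rows are unit vectors because $A_{ii}=1$. The same holds for $X=LU^\top$. From $Z=LL^\top$ and $X_1=A^{1/2}U^\top$ we read off (3.1), and $X\in M_\ell^\circ$.

Conversely, let $X\in M_\ell^\circ$ and define $A,B,U$ by (3.1). Then $A\in\operatorname{Corr}(\ell,\ell)$, $U^\top U=I_\ell$, and $XU=L(A,B)$. The $\ell$ columns of $U$ lie in the row space of $X$, so they form an orthonormal basis of it. Hence $X=(XU)U^\top$, and $XU$ has unit rows. $\square$

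The following proposition is part 1 of the theorem.

**Proposition 3.3.** *The fibers of $\phi$ are the orbits, and $\Phi_k$ is a homeomorphism. Moreover, $(\operatorname{Corr}(m,[k]),d_k)$ is a compact geodesic metric space with the Euclidean topology.*

*Proof.* Clearly $\phi(XO)=\phi(X)$. Suppose $\phi(X)=\phi(Y)$. After renumbering, this matrix lies in some $C_\ell^\circ$. By (3.1), $X=LU^\top$ and $Y=L\tilde U^\top$ with the same $L$. Two orthonormal $\ell$-frames differ by an orthogonal map, so $Y\in[X]$. Thus $\Phi_k$ is a continuous bijection from a compact space to a Hausdorff space, hence a homeomorphism.

Since the action preserves $d$, either factor in the definition of $d_k$ may be prescribed. Prescribing a factor of the middle point gives the triangle inequality. Symmetry is clear, and $d_k(Z,W)>0$ for $Z\ne W$ because the minimum is attained. The metric space is compact, being the image of $M$ under the $1$-Lipschitz map $\phi$.

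Now let $X,Y$ be registered factors of $Z,W$. Then
$$
|Z_{ij}-W_{ij}|\le\|x_i-y_i\|+\|x_j-y_j\|\le2d_k(Z,W).
$$
So the identity map from the $d_k$-topology to the Euclidean topology is continuous, and by compactness it is a homeomorphism.

Finally, let $c$ be an arc from $X$ to $Y$ and put $\gamma=\phi\circ c$. Then $d_k(\gamma(s),\gamma(t))\le|s-t|\,d_k(Z,W)$. If this were strict for some $s<t$, the triangle inequality through $\gamma(s)$ and $\gamma(t)$ would give $d_k(Z,W)<d_k(Z,W)$. Hence $\gamma$ is a minimizing geodesic. $\square$

### 3.2. Stratification

Let $E\subseteq\mathbb R^k$ be the row space of $X$. We have $XO=X$ exactly when $O$ fixes $E$ pointwise. The stabilizer of $X$ is therefore the orthogonal group of $E^\perp$, and its space of fixed vectors is $E$. It follows that two stabilizers are conjugate exactly when the row spaces have equal dimension. So the strata are the sets $M_\ell/\mathcal O(k)$, and the action on $M_k$ is free.

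The smooth structures come directly from (3.1).

**Proposition 3.4.** *The sets $M_\ell$ and $\operatorname{Corr}(m,\ell)$ are smooth embedded submanifolds, and $\phi:M_\ell\to\operatorname{Corr}(m,\ell)$ is a smooth fiber bundle with fiber $\operatorname{St}(k,\ell)$.*

*Proof.* Put $f(A,B)=L(A,B)L(A,B)^\top$, so that
$$
\phi(F(A,B,U))=f(A,B). \tag{3.2}
$$
The maps $F$ and $f$ are smooth, with images $M_\ell^\circ$ and $C_\ell^\circ$. The formulas (3.1) give a left inverse of $F$ that is smooth on the open set of all $m\times k$ matrices with $X_1X_1^\top$ positive definite. The first two formulas give a left inverse of $f$ that is smooth on the open set of all symmetric matrices with $Z_{11}$ positive definite. Hence $F$ and $f$ are embeddings (Proposition A.1).

Their images are relatively open, and the permuted copies of these images cover $M_\ell$ and $\operatorname{Corr}(m,\ell)$. So both sets are embedded submanifolds. By (3.2), over each copy of $C_\ell^\circ$ the map $\phi$ is the projection $P_\ell\times\operatorname{St}(k,\ell)\to P_\ell$. $\square$

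Transport the smooth structure of $\operatorname{Corr}(m,\ell)$ to $M_\ell/\mathcal O(k)$ by $\Phi_k$. The projection from $M_\ell$ then becomes the bundle above. By Proposition A.2, this is the only smooth structure for which that projection is a submersion, so it is also the one used in [4]. This completes part 2.

### 3.3. The distances $d_k$ for varying $k$

Extra columns give more room for alignment, and can strictly reduce the distance. This is part 5.

**Proposition 3.5.** *If $2\le k<k'\le m$, then $d_{k'}\le d_k$ on $\operatorname{Corr}(m,[k])$. The inequality is strict for some pair of matrices of rank $k$.*

*Proof.* See Appendix B. $\square$

## 4. Metric geometry of $\operatorname{Corr}(m,[k])$

This section proves part 3. We first compare a midpoint with an endpoint, and then apply the comparison along a geodesic.

### 4.1. Midpoints

**Proposition 4.1.** *Let $Z,W,Z'\in\operatorname{Corr}(m,[k])$ satisfy $d_k(Z,W)=d_k(W,Z')=h$ and $d_k(Z,Z')=2h$. Then $\operatorname{rank}Z\le\operatorname{rank}W$.*

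*Proof.* Fix a factor $Y$ of $W$ and a factor $X'$ of $Z'$ registered with $Y$. Let $X$ be any factor of $Z$ registered with $Y$. Put $\alpha_i=\angle(x_i,y_i)$ and $\beta_i=\angle(y_i,x_i')$, so that $\sum\alpha_i^2=\sum\beta_i^2=h^2$. Then
$$
4h^2\le\sum_i\angle(x_i,x_i')^2\le\sum_i(\alpha_i+\beta_i)^2=4h^2-\sum_i(\alpha_i-\beta_i)^2.
$$
Hence $\alpha_i=\beta_i$ and $\angle(x_i,x_i')=2\beta_i$ for every $i$. Consequently
$$
\|x_i+x_i'-2(\cos\beta_i)\,y_i\|^2=2+2\cos2\beta_i-4\cos^2\beta_i=0,
$$
that is,
$$
x_i=2\langle x_i',y_i\rangle\,y_i-x_i'. \tag{4.1}
$$
The right side does not involve $X$. So $Z$ has *only one* factor registered with $Y$.

Let $v$ be a unit vector with $Yv=0$, and let $R=I_k-2vv^\top$. Since $YR=Y$, the factor $XR$ is also registered with $Y$. Thus $XR=X$, which means $Xv=0$. We have shown $\ker Y\subseteq\ker X$, and the claim follows. $\square$

### 4.2. Geodesics

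**Proposition 4.2.** *Let $\gamma:[0,1]\to\operatorname{Corr}(m,[k])$ be a minimizing geodesic, and let $r(t)=\operatorname{rank}\gamma(t)$. Then $r$ is constant on $(0,1)$, with value at least $\max\{r(0),r(1)\}$.*

*Proof.* Proposition 4.1 gives $r(s)\le r(t)$ whenever $s$ and $2t-s$ lie in $[0,1]$. If $t\in(0,1)$ and $s$ is close to $t$, this also applies with $s$ and $t$ exchanged. So $r$ is locally constant, hence constant, on $(0,1)$. For the endpoints, take $t=1/2$ and $s\in\{0,1\}$. $\square$

## 5. Riemannian geometry of $\operatorname{Corr}(m,k)$

This section completes part 4. We start with the position of the principal stratum in the orbit space.

**Proposition 5.1.** *The set $\operatorname{Corr}(m,k)$ is open and dense in $\operatorname{Corr}(m,[k])$.*

*Proof.* Having a nonzero $k\times k$ minor is an open condition. If $X\in M$ has rank less than $k\le m$, then some row $x_i$ lies in the span of the others, and some unit vector $v$ is orthogonal to all rows. For small $\varepsilon>0$, replacing $x_i$ by $(\cos\varepsilon)x_i+(\sin\varepsilon)v$ raises the rank by one. Repeating this shows that $M_k$ is dense in $M$. Now apply $\phi$. $\square$

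### 5.1. Horizontal and vertical spaces

By Proposition 3.4, $\phi$ is a submersion from the open set $M_k\subseteq M$ onto $\operatorname{Corr}(m,k)$. The kernel of its differential $D_X\phi$ is the tangent space of the orbit,
$$
\mathcal V_X=\{X\Omega\mid\Omega^\top=-\Omega\}.
$$
The orthogonal complement $\mathcal H_X$ of $\mathcal V_X$ in $T_XM$ depends smoothly on $X$, and $D_X\phi$ maps it isomorphically onto the tangent space at $\phi(X)$. The submersion is Riemannian for a metric $g$ exactly when
$$
g\big(D_X\phi(V),D_X\phi(V)\big)=\|V\|^2\qquad\text{for all }X\in M_k,\ V\in\mathcal H_X. \tag{5.1}
$$
Right multiplication by $O\in\mathcal O(k)$ is an isometry of $M$ that preserves $\phi$. So all factors of a matrix prescribe the same inner product, and (5.1) defines a unique $g$. This metric is smooth, since it can be computed along the smooth local sections $Z\mapsto L(A,B)$ given by (3.1). Note that $D_X\phi$ does not increase norms.

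### 5.2. Geodesic distance

It remains to compare the Riemannian distance $d_g$ of $g$ with $d_k$. One inequality comes from Proposition 4.2, and the other from the usual horizontal lift of a smooth curve.

**Proposition 5.2.** *The manifold $\operatorname{Corr}(m,k)$ is connected, and $d_g=d_k$ on it.*

*Proof.* Let $c$ be an arc between registered factors of $Z,W\in\operatorname{Corr}(m,k)$. The proof of Proposition 3.3 shows that $\phi\circ c$ is a minimizing geodesic, so it has rank $k$ throughout by Proposition 4.2. It is thus a smooth curve in $\operatorname{Corr}(m,k)$, and its $g$-length is at most the length $d_k(Z,W)$ of $c$. This proves connectedness and $d_g\le d_k$.

Conversely, let $\gamma:[a,b]\to\operatorname{Corr}(m,k)$ be piecewise smooth. We claim that its $g$-length is at least $d_k(\gamma(a),\gamma(b))$. By subdivision and the triangle inequality, we may assume that $\gamma$ is smooth and lies in the domain of a local section. Then $\gamma(t)=\phi(X(t))$ for a smooth curve $X$ in $M_k$.

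Write $\dot X=V+X\Omega$, with $V\in\mathcal H_X$ and $\Omega$ skew-symmetric. Both are smooth in $t$, since $X$ has full column rank. The linear equation $\dot O=-\Omega O$, $O(a)=I_k$, has a solution on $[a,b]$, which is orthogonal because $O^\top O$ has derivative zero. The curve $XO$ joins factors of $\gamma(a)$ and $\gamma(b)$, and its velocity is $VO$. Therefore
$$
d_k(\gamma(a),\gamma(b))\le\int_a^b\|V\|\,dt=\int_a^b g(\dot\gamma,\dot\gamma)^{1/2}\,dt.\qquad\square
$$

**Remark 5.3.** The proof of [4, Proposition 3.5] uses the assertion that the intrinsic distance of $M_k$ is the restriction of $d$. This fails for $k=m$, since the sign of the determinant disconnects $M_m$. The proposition itself is correct, and the proof above treats all $2\le k\le m$ alike, because it needs only arcs between registered factors to stay in $M_k$.

## 6. Conclusion

For $2\le k\le m$, the quotient structure of $\operatorname{Corr}(m,[k])$ rests on two formulas. Formula (3.1) turns the Gram map into a coordinate projection on each stratum. Formula (4.1) makes the alignment of an endpoint with a midpoint unique, which controls the rank along geodesics and keeps shortest paths between rank-$k$ matrices in the principal stratum. We have not revisited the algorithms, curvature statements, or data analysis of [4].

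## Appendix A. Geometry

We include the two standard facts used in Section 3.2, with their proofs.

### A.1. Submanifolds

**Proposition A.1.** *Let $E,E'$ be Euclidean spaces, $N\subseteq E$ an embedded submanifold, and $f:N\to E'$ smooth. Suppose that a smooth $E$-valued map $h$, defined on an open set containing $f(N)$, satisfies $h(f(p))=p$ for all $p\in N$. Then $f$ is a smooth embedding.*

*Proof.* By the chain rule, $f$ is an immersion. The restriction of $h$ to $f(N)$ is a continuous inverse. $\square$

In applying this, we used that the square root is smooth on positive definite matrices. This follows from the inverse function theorem. In an eigenbasis of $S$, the differential $H\mapsto SH+HS$ of squaring multiplies each entry by a sum of two positive eigenvalues.

### A.2. Diffeomorphisms

**Proposition A.2.** *Let $\pi:N\to Q$ and $\psi:N\to C$ be surjective smooth submersions. A bijection $\Phi:Q\to C$ with $\Phi\circ\pi=\psi$ is a diffeomorphism.*

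*Proof.* Locally, $\Phi=\psi\circ\sigma$ and $\Phi^{-1}=\pi\circ\tau$, where $\sigma$ and $\tau$ are smooth local sections of $\pi$ and $\psi$. $\square$

## Appendix B. Omitted proof

We prove Proposition 3.5: for $2\le k<k'\le m$, we have $d_{k'}\le d_k$, with strict inequality for some pair of rank $k$. The pair is the one chosen in [4]. A dimension count replaces the case analysis given there.

*Proof.* Appending zero columns changes neither Gram matrices nor angles, so $d_{k'}\le d_k$. Since $1\le k-1\le m-2$, we can choose $C\in\operatorname{Corr}(m-2,k-1)$. The matrices
$$
Z_\pm=\begin{pmatrix}1&\pm1&0\\ \pm1&1&0\\ 0&0&C\end{pmatrix}
$$
have rank $k$. Let $X,Y$ be factors of $Z_+,Z_-$ with $n$ columns, where $n\in\{k,k'\}$. Then $x_2=x_1$ and $y_2=-y_1$. Writing $\theta=\angle(x_1,y_1)$, we get
$$
d(X,Y)^2=\theta^2+(\pi-\theta)^2+\sum_{i\ge3}\angle(x_i,y_i)^2\ge\pi^2/2.
$$
Equality holds exactly when $x_1\perp y_1$ and $x_i=y_i$ for all $i\ge3$. In that case $x_1$, $y_1$, and the $(k-1)$-dimensional span of $x_3,\dots,x_m$ are mutually orthogonal. Such factors exist if and only if $n\ge k+1$. Since the minimum defining $d_n$ is attained,
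$$
d_{k'}(Z_+,Z_-)=\pi/\sqrt2<d_k(Z_+,Z_-).\qquad\square
$$
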